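\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fock}{\mathcal{F}^2(\C)}
\newcommand{\dbar}{\overline{\partial}}

\title[A Cauchy--Schwarz proof of square Fock SPR]{A Cauchy--Schwarz proof of square-restricted stable phase retrieval in Fock space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

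\begin{abstract}
Bortolotto and Ramos proved that, if $F$ is entire and $F^2$ lies in the Fock space, then the distance from $F^2$ to the constants is controlled by the distance from $\abs F^2$ to the constants. We derive their theorem, in the explicit form
\[
 \norm{F^2-F(0)^2}_{L^2(\gamma)}
 \leq\sqrt5\,\inf_{c\in\R}\norm{\abs F^2-c}_{L^2(\gamma)},
\]
from Bessel's inequality and the Cauchy--Schwarz inequality. The argument needs no auxiliary weights and no reduction to polynomials, and it gives the same constant in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

The Gabor transform of a signal $f\in L^2(\R)$ is its short-time Fourier transform with respect to the Gaussian window $g(t)=2^{1/4}\ee^{-\pi t^2}$, that is,
\[
 V_gf(x,\omega)=\int_{\R}f(t)g(t-x)\ee^{-2\pi\ii t\omega}\dd t.
\]
In imaging applications one records only $\abs{V_gf}$, and phase retrieval is the task of finding $f$, modulo a unimodular factor, from these data.

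The problem is conveniently stated in terms of entire functions. With $m$ the planar Lebesgue measure, put
\[
 \mathrm{d}\gamma(z):=\frac1\pi\ee^{-\abs z^2}\dd m(z),
 \qquad
 \ip uv:=\int_{\C}u\overline v\dd\gamma,
 \qquad
 \norm u:=\ip uu^{1/2},
\]
and let $\Fock$ be the Fock space, consisting of the entire functions in $L^2(\gamma)$. The suitably scaled Bargmann transform is a unitary map $\mathcal B\colon L^2(\R)\to\Fock$ such that $\mathcal Bg=1$ and $\abs{V_gf(x,-\omega)}=\ee^{-\abs z^2/2}\abs{\mathcal Bf(z)}$ for $z=\sqrt\pi(x+\ii\omega)$; see \cite[Section~3.4]{Groechenig2001}. We need only two facts about this space: for $G(z)=\sum_{n\geq0}b_nz^n$ in $\Fock$,
\begin{equation}
 \norm G^2=\sum_{n\geq0}n!\abs{b_n}^2,
 \qquad
 \abs{G(z)}\leq\ee^{\abs z^2/2}\norm G.
 \label{eq:fock}
\end{equation}
The first comes from integrating in polar coordinates, and it implies the second by Cauchy--Schwarz.

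Two entire functions with the same modulus differ by a constant phase, so the issue is stability. In infinite dimensions this cannot be uniform in the signal \cite{CCD2016,AG2017}. Signal-dependent bounds, with the measurements compared in a Sobolev-type norm, were obtained by Grohs and Rathmair \cite{GR2019}. For the $L^2$ norm, Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite[Theorem~1.3]{Bertolini2026} proved stability at the Gaussian: for an absolute constant $M$,
\begin{equation}
 \inf_{\abs\lambda=1}\norm{G-\lambda}\leq M\norm{\abs G-1},
 \qquad G\in\Fock.
 \label{eq:full}
\end{equation}
Bortolotto and Ramos \cite{BR2026} then found an independent, complex-analytic treatment of the case in which $G$ is the square of an entire function. The aim of this note is to give a much shorter proof of their main result, \cite[Theorem~1.1]{BR2026}, which also supplies a small explicit constant.

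\begin{theorem}\label{thm:main}
Let $F$ be an entire function with $F^2\in\Fock$, for instance a polynomial. Then
\begin{equation}
 \norm{F^2-F(0)^2}\leq\sqrt5\,\inf_{c\in\R}\norm{\abs F^2-c}.
 \label{eq:main}
\end{equation}
\end{theorem}

As in \cite{BR2026}, one deduces \eqref{eq:full} for squares.

\begin{corollary}\label{cor:stability}
Under the same hypothesis,
\[
 \inf_{\abs\lambda=1}\norm{F^2-\lambda}\leq\sqrt7\,\norm{\abs F^2-1}.
\]
\end{corollary}

There are two steps. First, the Hermite coefficients of $\abs F^2$ are, up to normalization, the inner products $\ip{F^{(j)}}{F^{(k)}}$. By Bessel's inequality, the variance of $\abs F^2$ therefore controls the Gram matrix of the derivatives of $F$, apart from its $(0,0)$ entry. Second, we test this matrix against the Taylor coefficients $a_j$ of $F$ itself. The outcome is the squared norm of $\sum_{j\leq N}\overline{a_j}F^{(j)}$, and the value of this function at the origin provides the lower bound that we need.

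The first step is classical in nature. The complex Hermite polynomials are due to It\^o \cite{Ito1952}, and Gaussian variance bounds in terms of derivatives are a well-established subject; see Chernoff \cite{Chernoff1981}, who uses Hermite expansions, as well as \cite{Cacoullos1982,HK1995}. The second step is related to work of Newman and Shapiro \cite{NS1966} and of Christ, Pineau and Taylor \cite{CPT}, as we explain in Section~\ref{sec:comments}. No result from these papers, or from \cite{Bertolini2026,BR2026}, is assumed in the proofs.

\subsection*{LLM usage} This note, including its proofs, was produced by a large language model. Unlike the arguments of \cite{Bertolini2026,BR2026}, it has not been formalized in Lean.

\section{Main argument}\label{sec:main}

We write $\partial=\frac12(\partial_x-\ii\partial_y)$ and $\dbar=\frac12(\partial_x+\ii\partial_y)$. A prime on a sum over pairs $(j,k)$ of nonnegative integers means that the pair $(0,0)$ is omitted. We begin with Bessel's inequality for $\abs F^2$.

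\begin{lemma}\label{lem:bessel}
Let $F$ be entire with $F^2\in\Fock$. Then all derivatives of $F$ lie in $\Fock$, and for every $c\in\R$,
\[
 \sideset{}{'}\sum_{j,k}\frac{\abs{\ip{F^{(j)}}{F^{(k)}}}^2}{j!\,k!}
 \leq\norm{\abs F^2-c}^2.
\]
\end{lemma}

\begin{proof}
The complex Hermite polynomials are
\[
 H_{j,k}(z):=(-1)^{j+k}\ee^{\abs z^2}\,\dbar^{\,j}\partial^k\ee^{-\abs z^2}
 =z^j\overline z^{\,k}+\text{terms of lower total degree}.
\]
If $u$ is smooth, and $u$ and each of its partial derivatives are $O(\ee^{2\abs z^2/3})$, then integration by parts produces no boundary terms and yields
\begin{equation}
 \ip u{H_{j,k}}=\int_{\C}\partial^j\dbar^{\,k}u\dd\gamma.
 \label{eq:hermite}
\end{equation}
For $u=H_{p,q}$ with $p+q\leq j+k$, the integrand equals $j!\,k!$ if $(p,q)=(j,k)$, and zero otherwise. Hence the functions $H_{j,k}/\sqrt{j!\,k!}$ are orthonormal.

By \eqref{eq:fock} for $G=F^2$ and Cauchy's estimate on the unit disc centered at $z$,
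\[
 \abs{F^{(j)}(z)}\leq j!\,\norm{F^2}^{1/2}\ee^{(\abs z+1)^2/4}=O(\ee^{\abs z^2/3})
\]
for each fixed $j$. Thus $F^{(j)}\in\Fock$. Moreover, since $\partial^j\dbar^{\,k}\abs F^2=F^{(j)}\overline{F^{(k)}}$, we may take $u=\abs F^2-c$ in \eqref{eq:hermite}, which gives
\[
 \ip{\abs F^2-c}{H_{j,k}}=\ip{F^{(j)}}{F^{(k)}},\qquad(j,k)\neq(0,0).
\]
The claim is now Bessel's inequality.
\end{proof}

With the lemma in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F(z)=\sum_{j\geq0}a_jz^j$, and set
\[
 \mu:=\norm F^2=\sum_{j\geq0}j!\abs{a_j}^2,
 \qquad
 \nu:=\abs{a_0}^2\leq\mu,
 \qquad
 \sigma:=\norm{\abs F^2-\mu}.
\]
As $\mu$ is the mean of $\abs F^2$ for the probability measure $\gamma$, the infimum in \eqref{eq:main} equals $\sigma$, and $\norm{F^2}^2=\sigma^2+\mu^2$. By \eqref{eq:fock},
\begin{equation}
 \norm{F^2-F(0)^2}^2=\norm{F^2}^2-\nu^2=\sigma^2+D^2,
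 \label{eq:pythagoras}
\end{equation}
where $D\geq0$ is defined by
\[
 D^2:=\mu^2-\nu^2=\sideset{}{'}\sum_{j,k}j!\,k!\,\abs{a_j}^2\abs{a_k}^2.
\]
So we have to show that $D\leq2\sigma$.

Consider the functions
\[
 Q_N:=\sum_{j\leq N}\overline{a_j}\,F^{(j)}\in\Fock,
 \qquad\text{for which}\qquad
 Q_N(0)=\sum_{j\leq N}j!\abs{a_j}^2\xrightarrow[N\to\infty]{}\mu.
\]
We apply \eqref{eq:fock} at $z=0$, expand the norm, and bound the primed sum by Cauchy--Schwarz and Lemma~\ref{lem:bessel} with $c=\mu$:
\begin{equation}
 \abs{Q_N(0)}^2\leq\norm{Q_N}^2
 =\nu\mu+\sideset{}{'}\sum_{j,k\leq N}\overline{a_j}\,a_k\ip{F^{(j)}}{F^{(k)}}
 \leq\nu\mu+D\sigma.
 \label{eq:key}
\end{equation}
Letting $N\to\infty$, we find that
\begin{equation}
 \mu(\mu-\nu)\leq D\sigma.
 \label{eq:gap}
\end{equation}
Therefore $D^2=(\mu+\nu)(\mu-\nu)\leq2\mu(\mu-\nu)\leq2D\sigma$, and so $D\leq2\sigma$.
\end{proof}

\subsection{Proof of the stability estimate for squares}

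\begin{proof}[Proof of Corollary~\ref{cor:stability}]
Keep the notation above and put $\delta:=\norm{\abs F^2-1}$, so that $\delta^2=\sigma^2+(\mu-1)^2$. Since $D\leq\mu$, inequality \eqref{eq:gap} gives $0\leq\mu-\nu\leq\sigma$ (this is trivial when $\mu=0$). Hence $\abs{\nu-1}\leq\sigma+\abs{\mu-1}\leq\sqrt2\,\delta$. The distance from $F(0)^2$ to the unit circle is $\abs{\nu-1}$, so \eqref{eq:fock} and Theorem~\ref{thm:main} show that
\[
 \inf_{\abs\lambda=1}\norm{F^2-\lambda}^2
 =\norm{F^2-F(0)^2}^2+(\nu-1)^2
 \leq5\sigma^2+2\delta^2\leq7\delta^2.\qedhere
\]
\end{proof}

\section{Comments}\label{sec:comments}

\subsection{Comparison to the earlier proofs}

The proof in \cite{BR2026} replaces the Fock norm by an equivalent weighted norm of the derivative and integrates by parts against the weights $\ee^{-\abs z^2}(1+\abs z^2)^{-k}$. This leads to an $L^4$ norm of $F''$, which is handled by a weighted Cauchy estimate with variable radius and a nonlinear change of variables. A two-stage approximation then passes from polynomials to entire functions. We share with that proof the identity $\partial^j\dbar^{\,k}\abs F^2=F^{(j)}\overline{F^{(k)}}$, whose cases of low order are central there. Using it for all $j$ and $k$ at once makes each of the steps just listed unnecessary. In particular, Cauchy's estimate enters Section~\ref{sec:main} only to ensure convergence of integrals, and it has no effect on the constant.

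Theorem~\ref{thm:main} can also be obtained by rescaling \eqref{eq:full}, as is pointed out in the revised version of \cite{BR2026}. The proof of \eqref{eq:full} in \cite{Bertolini2026} combines a compactness argument, an orthogonal reduction, two estimates for trigonometric polynomials, and a localization of frequency blocks to annuli. It has the advantage of covering every $G\in\Fock$, whereas the argument above, like that of \cite{BR2026}, needs an entire square root.

\subsection{The constant and higher dimensions}

For $F(z)=a+z$ one has $\norm{F^2-F(0)^2}^2=4\abs a^2+2=2\sigma^2$. The optimal constant in \eqref{eq:main} thus lies between $\sqrt2$ and $\sqrt5$; we do not determine it.

Theorem~\ref{thm:main} and Corollary~\ref{cor:stability} remain true, with the same constants, for entire functions on $\C^d$ and the measure $\pi^{-d}\ee^{-\abs z^2}\dd m$. To see this, read $j,k,n,p,q$ as multi-indices in \eqref{eq:fock} and in Section~\ref{sec:main}, with the conditions $j,k\leq N$ and $p+q\leq j+k$ imposed on their lengths. Cauchy's estimate is now applied on unit polydiscs, which turns $\abs z+1$ into $\abs z+\sqrt d$, and nothing else changes. By comparison, the constant in the more general result \cite[Theorem~1.5]{Bertolini2026} is allowed to depend on $d$.

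\subsection{The Gram matrix viewpoint and related work}

Christ, Pineau and Taylor \cite[Lemma~3]{CPT} obtain stability for $f=\sum_j\alpha_jr_j$ by expanding $\abs f^2$ in an orthogonal system and reading off the rank-one matrix $(\alpha_j\overline{\alpha_k})$. They assume that the functions $1$, $\abs{r_j}^2-1$ and $r_j\overline{r_k}$, $j\neq k$, are mutually orthogonal, which fails for the normalized monomials in $\Fock$. In our setting the Hermite expansion returns the Gram matrix $(\ip{F^{(j)}}{F^{(k)}})$ in place of the rank-one matrix $(F^{(j)}(0)\overline{F^{(k)}(0)})$. The first dominates the second as a quadratic form, and \eqref{eq:key} shows that this one-sided information suffices.

The function $Q_N$ also has a familiar meaning. If $F$ is a polynomial of degree at most $N$, then $\sum_j\overline{a_j}\partial^j$ is the adjoint of multiplication by $F$, and $Q_N$ is the orthogonal projection of $\abs F^2$ onto $\Fock$. The use of this adjoint to study Fock norms of products goes back to Newman and Shapiro \cite{NS1966}; see also Reznick's proof \cite{Reznick1993} of Bombieri's inequality. Equivalently, \eqref{eq:key} tests $\abs F^2$ against its Wick-ordered version $W=\sum_{j,k}a_j\overline{a_k}H_{j,k}$. This function has mean $\nu$ and standard deviation $D$, and its covariance with $\abs F^2$ is $\norm{Q_N}^2-\mu\nu\geq\mu(\mu-\nu)$.

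\end{document}
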